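# TIME VARYING EXTREMES WITHOUT SMOOTHNESS: MINIMAX EXTRAPOLATION AND A PHASE TRANSITION AT RUN LENGTH log n

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The return level of an environmental record lies beyond the data and depends on all the states through which the environment passes. We estimate it from $n$ observations of a time varying Hall model with second order parameter $\rho$, without assuming that the tail index is smooth in time. The target is the quantile of order $1-n^{-a}$ of the time averaged distribution. A single Pareto fit is inconsistent. We prove that a fitted Pareto mixture converges at a polynomial rate $n^{-\kappa(a)}$, up to logarithms, even if the index changes at every observation and depends on the past. The exponent is explicit and minimax. We then determine how long the environment must persist for its variation to become harmless. If the index stays constant over runs of $m$ observations, the minimax exponent remains $\kappa(a)$ when $m=o(\log n)$, and equals the i.i.d. exponent $\rho/(1+2\rho)$ when $m/\log n\to\infty$. The estimator needs neither $\rho$ nor the change points. Without persistence, extrapolation to probability $p$ is possible when $\log(1/p)=o(\log^2n/\log\log n)$ and impossible when $\log(1/p)\ge C\log^2 n$.

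## 1. INTRODUCTION

An alarm level for a sensor, or a design level for a structure, should be exceeded less often than once in the available record. It must therefore be extrapolated. Tides, seasons and episodes of stress modify the tail during the record, and nothing guarantees that they do so slowly. Whether such variation has to be modelled when computing a return level is an old question in the environmental sciences (Carter and Challenor (1981); Mackay et al. (2010)).

One line of theory localizes in time. Durrieu et al. (2013) introduced the time varying Hall model and fitted a Pareto tail in a moving window, assuming a Hölder continuous tail index. Smoothly varying indices are also studied by de Haan and Zhou (2021) and, for dependent data, by Li and Peng (2026). A second line allows rough heterogeneity and studies the average distribution (Einmahl and He (2023); Daouia et al. (2026)). It extrapolates with a single power, which requires the average tail to be close enough to one. When the indices fill an interval this fails, and the estimator of Weissman (1978) is inconsistent (Section 3.2).

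We keep the model of Durrieu et al. (2013), remove its smoothness assumption, and determine the minimax exponent for the quantiles of the average distribution. There are two regimes. An environment that persists for much more than $\log n$ observations gives the exponent found by Hall and Welsh (1984) for i.i.d. data. One that persists for much less than $\log n$ observations gives the same exponent as one that changes at every step.

Several of our tools come from elsewhere. On the logarithmic scale a Pareto mixture is an exponential mixture (Jewell (1982)), hence a completely monotone function. The closest analytic result is that of Brown and Grabovsky (2024), who found an arcsine exponent for extrapolating such a function from an interval where it is known to a given precision; see also Trefethen (2020). Here the precision varies polynomially with the level, and the useful interval is itself to be determined. Complex analysis was applied to minimax problems for mixtures by Polyanskiy et al. (2017). We also use discretization of potentials (Saff and Totik (1997)), moment matching (Lepski et al. (1999)) and comparison of positive measures by interpolation (Wu and Yang (2020)). Selecting the strongest model that the data do not reject follows Donoho (1988) and Grama and Spokoiny (2008).

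Section 2 defines the model and the estimator. Section 3 states the rates of convergence and Section 4 the range of extrapolation. Section 5 discusses what remains open. All proofs are in the supplementary materials.

## 2. MODEL AND ESTIMATOR

We observe $X_1,\dots,X_n\ge1$ at times $t_1<\dots<t_n$, adapted to a filtration $(\mathcal F_i)$. Put $N=\log n$ and $S_i(x)=\mathbb P(X_i>x\mid\mathcal F_{i-1})$. We assume throughout that

$$
|S_i(x)-c_ix^{-\alpha_i}|\le Ax^{-(1+\rho)\alpha_i},\qquad x\ge1, \tag{2.1}
$$

where $c_i\in[1/A,A]$ and $\alpha_i=1/\gamma_i\in[\alpha_{\min},\alpha_{\max}]$ are $\mathcal F_{i-1}$-measurable. The constants $A\ge2$, $\rho>0$ and $0<\alpha_{\min}<\alpha_{\max}$ are unknown. For independent observations we take the natural filtration, so that $S_i,c_i,\alpha_i$ are deterministic. Then (2.1) is the integrated form of model (3.7) of Durrieu et al. (2013).

The quantities to be estimated are

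$$
\bar S(x)=\frac1n\sum_{i=1}^nS_i(x),\qquad q_p=\inf\{x\ge1:\bar S(x)\le p\}.
$$

For independent data and $p=1/(nR)$, the level $q_p$ is exceeded on average once in $R$ repetitions of the observation period.

A single observation with a heavier tail than all the others would dominate $\bar S(x)$ for large $x$, and its index could not be learnt. The heaviest tails must therefore be represented in the sample. Let $\alpha_*=\min_i\alpha_i$, and fix sequences $D=D_n\ge N^3$ and $\delta=\delta_n\in(0,1]$.

**C1.** At least $n/D$ of the observations satisfy $\alpha_i\le\alpha_*+\delta$.

We call $\delta=N^{-2}$, $D=N^\lambda$, with $\lambda\ge3$ fixed, the *standard choice*. Condition C1 does not involve the order of the observations. With the standard choice and $\lambda>2/\beta$, it holds for large $n$ for every permutation of the values of a $\beta$-Hölder function on a regular grid.

Partition $\{1,\dots,n\}$ into strata $I_1,\dots,I_M$, where $M\le D$. Let $\alpha>0$ and $r\in\{j/N:j=0,1,\dots,\lfloor N^2\rfloor\}$. Let $\mu_1,\dots,\mu_M$ be positive measures on $[\alpha,\infty)$ with sum $\mu$. We call this collection *admissible* if

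$$
\mu([\alpha,\infty))\le D,\qquad \mu([\alpha,\alpha+\delta])\ge D^{-2}, \tag{2.2}
$$

and, for all $k\le M$ and $x\ge1$,

$$
\Big|\frac1n\sum_{i\in I_k}1_{\{X_i>x\}}-\int x^{-s}\mu_k(ds)\Big|\le D\Big(x^{-\alpha-r}+\frac{x^{-\alpha/2}}{\sqrt n}+\frac1n\Big). \tag{2.3}
$$

For given $(\alpha,r)$ these constraints are linear in the measures. Choose an admissible collection $(\hat\alpha,\hat r,\hat\mu_1,\dots,\hat\mu_M)$ with the largest $r$, write $\hat\mu=\sum_k\hat\mu_k$, and set

$$
\hat S(x)=\int x^{-s}\hat\mu(ds),\qquad \hat q_p=\inf\{x\ge1:\hat S(x)\le p\}.
$$

If no collection is admissible, the estimators are defined arbitrarily. No threshold is selected: the tolerance $x^{-\alpha-r}$ takes its place.

The *pooled estimator* uses $M=1$. The *stratified estimator* depends on an integer $m\in(N,n]$. Put $m'=\lfloor m/4\rfloor$ and $u=\sqrt{\log(m/N)}$, and let

$$
Z_i^\pm=\#\big\{j\in\{i\pm1,i\pm3,\dots,i\pm(2m'-1)\}\cap[1,n]:\ \log X_j>u\big\}.
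$$

Two observations belong to the same stratum when they have the same parity and the same pair of labels $\lfloor\log(1+Z_i^-)\rfloor$, $\lfloor\log(1+Z_i^+)\rfloor$. There are at most $2(N+1)^2\le D$ strata for large $n$.

## 3. ASYMPTOTIC PROPERTIES

The letters $C,c$ denote positive constants that may change from line to line. They depend on $A,\rho,\alpha_{\min},\alpha_{\max}$, and on $a,\lambda$ when these are fixed. All statements are for $n$ large enough.

**3.1. Main results.** Define

$$
z_0=\frac1{1+2\rho},\qquad\varphi=\frac{\pi z_0}2,\qquad b=\frac{z_0}{\sin\varphi}\in(z_0,1),\qquad\psi(a)=\min\Big(\rho a,\frac{1-a}2\Big).
$$

Let $\kappa=\psi$ on $[0,b]$. For $a>b$, let

$$
\kappa(a)=\frac{1-a}2+\frac a{2\varphi}\arctan\Big(\frac{\sqrt{a^2-b^2}}a\tan\varphi\Big)-\frac1\pi\arctan\frac{\sqrt{a^2-b^2}}{b\cos\varphi}. \tag{3.1}
$$

By Lemma 6.1, $c/a\le\kappa(a)<\rho/(1+2\rho)$ for all $a>b$. For example, $\rho=1$ gives $b=2/3$, $\kappa(1)\approx0.098$ and $\kappa(2)\approx0.047$, against $1/3$ in the i.i.d. case.

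Let $\mathcal P_n(m)$ be the class of laws of independent observations that satisfy (2.1) and C1, and for which $\{1,\dots,n\}$ splits into intervals of length at least $m$ on each of which the observations are identically distributed. We call these intervals *runs*. For $m=1$ there is no restriction on the variation in time. The minimax risk is

$$
R_n(m,p)=\inf\Big\{d>0:\ \inf_{\tilde q}\sup_{\mathbb P\in\mathcal P_n(m)}\mathbb P\big(|\log(\tilde q/q_p)|>d\big)\le\tfrac14\Big\},
$$

where $\tilde q$ ranges over all estimators.

**Theorem 3.1.** *Assume $\alpha_{\max}\ge(1+\rho)\alpha_{\min}$ and take the standard choice of $(\delta,D)$. Fix $a>b$ and let $1\le m=m_n\le n$. Then*

$$
R_n(m,n^{-a})=\begin{cases}n^{-\kappa(a)+o(1)}&\text{if } m/\log n\to0,\\[2pt] n^{-\rho/(1+2\rho)+o(1)}&\text{if } m/\log n\to\infty.\end{cases}
$$

*If $m$ is bounded, then $R_n(m,n^{-a})=n^{-\kappa(a)}(\log n)^{O(1)}$.*

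*Proof.* See Section 6.6 of the supplementary materials. □

Since $b<1$, the theorem covers every polynomial level at or beyond the edge of the sample.

**3.2. Arbitrary variation of the tail index.** We first show why one Pareto tail is not enough. Let the $X_i$ be independent Pareto variables whose indices $\alpha_i$ are the numbers $1+j/n$, $1\le j\le n$, in any order. For $y\asymp N$ we have $\bar S(e^y)\sim e^{-y}/y$, and the mean logarithmic excess over $e^y$ is $1-1/y+O(y^{-2})$. Thus $\log q_p=aN-\log(aN)+o(1)$ for $p=n^{-a}$, $a\ge1$.

At a threshold $n^z$, $0<z<1$, sampling errors are polynomially small. The Weissman estimator $\hat q^{\,W}_p$ therefore satisfies

$$
\log\hat q_p^{\,W}=zN+\Big(1-\frac1{zN}\Big)\big((a-z)N-\log(zN)\big)+o_{\mathbb P}(1).
$$

Hence $\hat q_p^{\,W}/q_p\to(a/z)e^{1-a/z}<1$ in probability. Every such threshold underestimates the return level.

**Theorem 3.2.** *Consider the pooled estimator under (2.1), with no further assumption on dependence. There is an event of probability at least $1-1/n$ on which C1 implies*

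$$
\big|\log(\hat S(x)/\bar S(x))\big|\le D^5x^\delta\,n^{-\kappa(\alpha_*\log x/N)},\qquad x\ge1, \tag{3.2}
$$

$$
\big|\log(\hat q_p/q_p)\big|\le(Dp^{-\delta})^C\,n^{-\kappa(a)},\qquad p=n^{-a},\ a\ge b. \tag{3.3}
$$

*Each bound holds whenever its right hand side is at most one, and $C$ does not depend on $a$. For independent observations the same holds for the stratified estimator.*

*Proof.* See Section 6.2 of the supplementary materials. □

The next theorem shows that the exponent cannot be improved, even with runs of length $o(\log n)$.

**Theorem 3.3.** *Assume $\alpha_{\max}\ge(1+\rho)\alpha_{\min}$ and $m=o(N)$. Fix $a>b$, and put $p=n^{-a}$ and $W=(eN/m)^m=n^{o(1)}$. Then*

$$
\liminf_{n\to\infty}\ \inf_{\tilde q}\sup_{\mathbb P\in\mathcal P_n(m)}\mathbb P\big(|\log(\tilde q/q_p)|>W^{-C}n^{-\kappa(a)}\big)\ge\tfrac12 .
$$

*This remains true when the end points of the runs are known.*

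*Proof.* See Section 6.3 of the supplementary materials. □

A method that discards the time order suffers the same loss on smooth trends.

**Corollary 3.4.** *Fix $\beta\in(0,1)$. For estimators that are symmetric functions of $X_1,\dots,X_n$, Theorem 3.3 with $m=1$ remains true on the subclass where $|\gamma_i-\gamma_j|\le(8\rho/\alpha_{\min})(|i-j|/n)^\beta$ for all $i,j$.*

*Proof.* See Section 6.4 of the supplementary materials. □

**3.3. Persistent tail index.** For the fast rate, only the index has to persist, and only approximately. Fix a sequence $\omega_n\to0$.

**C2.** The set $\{1,\dots,n\}$ splits into intervals of length at least $m$, on each of which $\max\alpha_i-\min\alpha_i\le\omega_n$.

The intervals are unknown and the jumps between them are arbitrary. The constants $c_i$ and the remainders in (2.1) may change at every step.

**Theorem 3.5.** *Let the observations be independent. Assume C1 with $\delta\to0$ and $\log D=o(N)$, and C2 with $m/N\to\infty$. Fix $a\ge b$ and $\eta>0$. With probability at least $1-2/n$, the stratified estimator satisfies*

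$$
|\log(\hat q_p/q_p)|\le n^{-\rho/(1+2\rho)+\eta},\qquad p=n^{-a}.
$$

*Proof.* See Section 6.5 of the supplementary materials. □

If $\max_i|\gamma_{i+1}-\gamma_i|=o(1/\log n)$, then C2 holds for some $m$ with $m/N\to\infty$. By comparison, a Hölder condition on a regular grid allows increments of order $n^{-\beta}$ only.

## 4. RANGE OF EXTRAPOLATION

Since (3.3) is uniform in $a$, it also tells us how far one can extrapolate under arbitrary variation. It yields a rate for the heaviest tail index $1/\alpha_*$ as well.

**Theorem 4.1.** *Take the standard choice of $(\delta,D)$.*

*(i) Assume that C1 holds with probability tending to one. The pooled estimator satisfies $\hat q_p/q_p\to1$ in probability whenever $N\le\log(1/p)=o(N^2/\log N)$. Moreover, $|\hat\alpha-\alpha_*|\le C(\log N/N)^2$ with probability tending to one.*

*(ii) There are $C,c>0$ with the following properties. If $\log(1/p)\ge CN^2$, no estimator satisfies $\tilde q/q_p\to1$ in probability uniformly on $\mathcal P_n(1)$. No estimator of $\alpha_*$ has error at most $c/N^2$ with probability tending to one uniformly on $\mathcal P_n(1)$.*

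*Proof.* See Section 6.7 of the supplementary materials. □

In the example of Section 3.2, the error of the Hill estimator is of the larger order $1/N$.

## 5. CONCLUDING REMARKS

*The model:* smoothness in time is not needed to estimate a return level at a polynomial rate. Each observation is still assumed to have a Hall tail.

*The transition:* a stretch of $m\gg\log n$ observations locates its index roughly, with an error probability below every power of $n$. This suffices to sort the sample into nearly homogeneous strata. Theorem 3.3 shows that no use of runs of length $o(\log n)$ can improve the exponent.

*Adaptive estimator:* neither estimator uses $\rho$, $A$ or the range of the indices. For independent data the stratified estimator attains the fast exponent when C2 holds and keeps the exponent $\kappa(a)$ when it fails.

*Open questions:* we have not determined the exponent for $m\asymp\log n$. When $\alpha_{\max}<(1+\rho)\alpha_{\min}$, the upper bounds hold but $\kappa(a)$ is not claimed to be optimal. The results are asymptotic, and the calibration of $D$ and $\delta$ in finite samples is not studied.

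## 6. SUPPLEMENTARY MATERIALS

We work with $Y_i=\log X_i$ and write $G(y)=\bar S(e^y)$ and $\hat L(y)=\hat S(e^y)$. Let $\mu_k^0$ put mass $c_i/n$ at $\alpha_i$ for each $i\in I_k$, and let $L(y)=n^{-1}\sum_ic_ie^{-\alpha_iy}$. In the lower bounds we take $\alpha_{\min}=1$, which amounts to replacing $X_i$ by $X_i^{\alpha_{\min}}$.

**6.1. Auxiliary results.** Let $g(z,\zeta)=\log|(z+\zeta)/(z-\zeta)|$ be the Green function of the right half-plane with pole $\zeta>0$.

**Lemma 6.1.** *There is a function $\sigma\in L^2(0,b)$, positive almost everywhere, such that*

$$
v(z)=\int_0^bg(z,\zeta)\sigma(\zeta)\,d\zeta
$$

*coincides with $\kappa$ on $[0,\infty)$. The function $\kappa$ is Lipschitz and satisfies $\kappa(x)\le\rho x$. On $[z_0,\infty)$ it is strictly decreasing and at least $(1-x)/2$. For $x>b$ it is at least $c/x$.*

*Proof.* Using principal branches, define on $\mathbb C\setminus[-b,b]$

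$$
\Phi(z)=-\frac12+\frac1{2\varphi}\arctan\Big(\tan\varphi\,\sqrt{1-b^2/z^2}\Big).
$$

The square root has positive real part, and $\arctan$ maps the right half-plane into the strip $0<\operatorname{Re}w<\pi/2$. Since $\pi/(4\varphi)=\rho+1/2$, the function $\Phi$ is analytic with $-1/2<\operatorname{Re}\Phi<\rho$. It is even, commutes with conjugation, and is $O(|z|^{-2})$ at infinity. It is bounded apart from logarithmic singularities at $\pm z_0$.

For $0<x<b$ put $\xi=\tan\varphi\sqrt{b^2/x^2-1}$. Then $\xi>1$ exactly when $x<z_0$. As $z\to x$ from above, the argument of $\arctan$ tends to $i\xi$ from the right. Hence

$$
\Phi(x+i0)=\psi'(x)+i\pi\sigma(x),\qquad\sigma(x):=\frac1{4\pi\varphi}\log\Big|\frac{1+\xi}{1-\xi}\Big|.
$$

This $\sigma$ is positive and square integrable. Cauchy's formula around the slit and the two symmetries give

$$
\Phi(z)=\int_0^b\Big(\frac1{z+\zeta}-\frac1{z-\zeta}\Big)\sigma(\zeta)\,d\zeta .
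$$

Thus the horizontal derivative of $v$ equals $\operatorname{Re}\Phi$ off the slit.

The function $v$ is continuous because $\sigma\in L^2$, and it vanishes on the imaginary axis and at infinity. Integrate $\operatorname{Re}\Phi$ along a horizontal line from the imaginary axis, and let the line descend to the real axis. By bounded convergence, $v=\psi$ on $[0,b]$, and $v'=\Phi\in(-1/2,0)$ on $(b,\infty)$. The right hand side of (3.1) has derivative $\Phi(a)$ and equals $\psi(b)$ at $a=b$. So $v=\kappa$ on $[0,\infty)$.

The bound $\kappa(x)\ge c/x$ follows from $g(x,\zeta)\ge2\zeta/x$ for $x>\zeta$. The other claims follow from the values of $\kappa'$. □

**Lemma 6.2.** *Let $f$ be analytic for $\operatorname{Re}z>0$ and continuous for $\operatorname{Re}z\ge0$. Suppose $|f|\le1$, and $|f(x)|\le n^{-\psi(x)}$ on $[0,b]$. Then $|f(x)|\le n^{-\kappa(x)}$ for all $x\ge0$.*

*Proof.* The function $\log|f|+Nv$ is subharmonic and bounded above in the half-plane slit along $[0,b]$. Its upper limit is at most zero at every finite boundary point. By the Phragmén–Lindelöf maximum principle it is nonpositive. □

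**Lemma 6.3.** *There are $J\le CN$ points $\zeta_j\in[cN^{-2},b]$ such that $B(z)=\prod_j(z-\zeta_j)/(z+\zeta_j)$ satisfies*

$$
|B(x)|+|B'(x)|\le N^Cn^{-\kappa(x)}\quad(x\ge0),\qquad B(x)\ge\Big(\frac{x-b}{x+b}\Big)^2n^{-\kappa(x)}\quad(x>b).
$$

*Proof.* Choose $0=\zeta_0<\dots<\zeta_J=b$ so that each cell $[\zeta_{j-1},\zeta_j]$ has mass one under $N\sigma(\zeta)d\zeta$, except the last, whose mass is at most one. The Cauchy–Schwarz inequality gives $\zeta_1\ge cN^{-2}$. By continuity we may assume that $x$ is none of the $\zeta_j$.

Write $N\kappa(x)$ as the sum of the integrals of $Ng(x,\cdot)\sigma$ over the cells. Each of these integrals is at most $C\log N$. Indeed, $g\le\log(1+2N^4)$ where $|x-\zeta|>N^{-4}$, and the remaining part is $O(\log N/N)$ by Cauchy–Schwarz.

The function $g(x,\cdot)$ increases to the left of $x$ and decreases to its right. The integral over a cell not containing $x$ is therefore at most the value of $g$ at the end point nearest to $x$. These end points are distinct and nonzero. It follows that, for every $j$,

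$$
\sum_{1\le k\le J,\ k\ne j}g(x,\zeta_k)\ge N\kappa(x)-C\log N .
$$

So the product with any one factor removed has modulus at most $N^Cn^{-\kappa(x)}$. Each factor has modulus at most one and derivative at most $2/\zeta_1$. This proves the first bound.

For $x>b$ and $j\le J-2$, the number $g(x,\zeta_j)$ is at most the integral over the next cell. Hence $\sum_jg(x,\zeta_j)\le N\kappa(x)+2g(x,b)$, which is the second bound. □

**Lemma 6.4.** *In both settings of Theorem 3.2, with probability at least $1-1/n$, for all $k$ and all $y\ge0$,*

$$
\Big|\frac1n\sum_{i\in I_k}\big(1_{\{Y_i>y\}}-c_ie^{-\alpha_iy}\big)\Big|\le CN\Big(e^{-(1+\rho)\alpha_*y}+\frac{e^{-\alpha_*y/2}}{\sqrt n}+\frac1n\Big). \tag{6.1}
$$

*Proof.* First let $I_k$ be deterministic. For fixed $y$, the sum $\Sigma=\sum_{i\in I_k}(1_{\{Y_i>y\}}-S_i(e^y))$ is the terminal value of a martingale with increments bounded by one. Its predictable variance satisfies $\langle\Sigma\rangle\le2Ane^{-\alpha_*y}$. The inequality of Freedman (1975) states that

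$$
\mathbb P(|\Sigma|\ge x,\ \langle\Sigma\rangle\le V)\le2\exp\big(-x^2/(2V+2x)\big).
$$

For $x=2\sqrt{3NV}+12N$ this is at most $2n^{-3}$. Take a union bound over the powers of two $V\in[1,4An]$ and over $y=j/n$, $0\le j\le\lceil nN/\alpha_{\min}\rceil$. Together with (2.1), this proves (6.1) on the grid outside an event of probability $CN^2/n^2$.

The empirical term is monotone in $y$ and the mixture term is $C$-Lipschitz, so (6.1) extends between grid points. Beyond the last grid point both terms are at most $CN/n$.

For the stratified estimator, the strata of even observations depend only on the odd observations, and conversely. By independence, the argument applies to each stratum conditionally on the observations of the other parity. A union bound over the $O(N^2)$ strata finishes the proof. □

**6.2. Proof of Theorem 3.2.** Assume (6.1) and C1. The true collection $(\alpha_*,r_*,\mu_1^0,\dots,\mu^0_M)$, with $r_*=\lfloor\rho\alpha_*N\rfloor/N$, is then admissible. Hence $\hat r\ge r_*$.

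The constraints hold with room to spare, so a close approximation with rational $\alpha$, atoms and masses is also admissible. The search may thus be restricted to a countable family, which makes the estimator measurable.

Put $\alpha_-=\min(\hat\alpha,\alpha_*)$ and

$$
\Delta_k(y)=\int e^{-(s-\alpha_-)y}(\hat\mu_k-\mu_k^0)(ds),\qquad\Delta(y)=\sum_k\Delta_k(y)=e^{\alpha_-y}\big(\hat L(y)-L(y)\big).
$$

Apply (2.3) to the fitted and the true collections. For $0\le y\le N/\alpha_*$,

$$
|\Delta_k(y)|\le2D\Big(e^{-r_*y}+\frac{e^{\alpha_*y/2}}{\sqrt n}+\frac{e^{\alpha_*y}}n\Big)\le CD\,n^{-\psi(\alpha_*y/N)}. \tag{6.2}
$$

The function $\Delta$ is analytic in the right half-plane, continuous up to its boundary, and bounded by $2D$. Since $M\le D$, Lemma 6.2 applies to $\Delta(Nz/\alpha_*)/(CD^2)$ and gives

$$
|\Delta(y)|\le CD^2n^{-\kappa(\alpha_*y/N)},\qquad y\ge0. \tag{6.3}
$$

By (2.2), we have $L(y)\ge D^{-2}e^{-(\alpha_*+\delta)y}$ and $\hat L(y)\ge D^{-2}e^{-(\hat\alpha+\delta)y}$. With (2.1), this yields

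$$
\frac{|\hat L(y)-L(y)|}{\max(\hat L(y),L(y))}\le D^2e^{\delta y}|\Delta(y)|,\qquad\frac{|G(y)-L(y)|}{L(y)}\le AD^2e^{\delta y}e^{-\rho\alpha_*y}. \tag{6.4}
$$

Let $\varepsilon(y)=D^5e^{\delta y}n^{-\kappa(\alpha_*y/N)}$. By (6.3) and $\kappa(x)\le\rho x$, both ratios are at most $\varepsilon(y)/4$. If $\varepsilon(y)\le1$, it follows that

$$
|\log(\hat L(y)/L(y))|\le\varepsilon(y)/2,\qquad|\log(G(y)/L(y))|\le\varepsilon(y)/2. \tag{6.5}
$$

This proves (3.2).

Now define $y_p$ by $L(y_p)=p$. We have $y_p>1$ because $L(1)\ge c$. The inequalities $D^{-2}e^{-(\alpha_*+\delta)y_p}\le p\le Ae^{-\alpha_*y_p}$ imply

$$
y_p\le CaN,\qquad|\alpha_*y_p-aN|\le C\log(Dp^{-\delta}). \tag{6.6}
$$

Suppose that both logarithms in (6.5) are bounded in modulus by some $\varepsilon\in(0,\alpha_{\min}/2]$ on $[y_p-1,y_p+1]$. Since $(\log L)'\le-\alpha_{\min}$, both $\log\hat q_p$ and $\log q_p$ then lie within $2\varepsilon/\alpha_{\min}$ of $y_p$. Thus

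$$
|\log(\hat q_p/q_p)|\le4\varepsilon/\alpha_{\min}. \tag{6.7}
$$

By (6.6) and the Lipschitz property of $\kappa$, we have $\varepsilon(y)\le(Dp^{-\delta})^Cn^{-\kappa(a)}$ on this interval. Increasing $C$ by one absorbs the constants, because $D\to\infty$. This proves (3.3). □

**6.3. Proof of Theorem 3.3.** We construct two priors on the law of a run. They produce nearly the same distribution of the data but different quantiles.

*Step 1: a perturbation below the noise level.* Take $B$ from Lemma 6.3 and put $y_0=z_0N$. Let $\chi$ vanish on $[0,y_0]$, equal one on $[y_0+1,\infty)$, and be linear in between. Define

$$
H(y)=\frac{B(y/N)}{(1+y)^2},\qquad K(y)=\chi(y)H(y).
$$

Then $|K|\le1$. Lemmas 6.1 and 6.3 also give $K(y)^2\le N^Ce^y/n$. Let $\Gamma$ be a sum of $m$ independent standard exponential variables. Splitting at $\Gamma=N$, we get

$$
\mathbb EK(\Gamma)^2\le\frac{N^C}n\frac{N^m}{m!}+\mathbb P(\Gamma>N)\le\frac{N^C}n\sum_{j\le m}\frac{N^j}{j!}\le\frac{W^C}n. \tag{6.8}
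$$

Here we used $\sum_{j\le m}N^j/j!\le W$ and $W\ge\max(N,e^m)$.

We claim that

$$
K(y)=\int e^{-sy}\nu(ds),\qquad y\ge0, \tag{6.9}
$$

for a complex measure $\nu$ on $[0,\infty)\cup(\rho+i\mathbb R)$ with total variation $\|\nu\|\le N^C$. By Cauchy–Schwarz and Plancherel, the Fourier transform of a function $f$ has $L^1$ norm at most $C(\|f\|_2+\|f'\|_2)$. We apply this twice.

First, $H$ is rational, vanishes at infinity and has only negative poles. So $H(y)=\int_0^\infty e^{-sy}h(s)ds$ for an exponentially decaying $h$. On the imaginary axis $|B|=1$ and $|B'|\le2J/\zeta_1\le N^C$. Hence $\|h\|_1\le N^C$.

Second, let $H_0(y)=e^{\rho|y|}(1-\chi(|y|))H(|y|)$. This function is Lipschitz and supported in $|y|\le y_0+1$. There $N\kappa(|y|/N)\ge\rho|y|-C$, so $|H_0|+|H_0'|\le N^C$ by Lemma 6.3. Its Fourier transform therefore has $L^1$ norm at most $N^C$. As $K(y)=H(y)-e^{-\rho y}H_0(y)$, claim (6.9) follows.

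*Step 2: representation by Hall laws.* Let $e_s(y)=(1+s)e^{-(1+s)y}$, and write $T=y_1+\dots+y_m$. By (6.9),

$$
e^{-T}K(T)=\int e_s^{\otimes m}(y_1,\dots,y_m)\,(1+s)^{-m}\nu(ds). \tag{6.10}
$$

For $s\in[0,\rho)$, the function $e_s$ is the density of $\log X$ for a Pareto law allowed by (2.1). For $\operatorname{Re}s\ge\rho$ we express $e_s^{\otimes m}$ through allowed densities. Put $\eta_s=1/(4|1+s|)$ and

$$
f_{s,\xi}=(1-\xi_1)e_0+\xi_1\operatorname{Re}e_s+\xi_2\operatorname{Im}e_s,\qquad\xi\in[0,\eta_s]^2 .
$$

This function integrates to one and lies between $e_0/4$ and $2e_0$. Its survival function differs from $(1-\xi_1)e^{-y}$ by at most $e^{-(1+\rho)y}/2$. It therefore satisfies (2.1) with index one.

The map $\xi\mapsto f_{s,\xi}^{\otimes m}$ is a polynomial of total degree at most $m$, whose value at $\xi=(1,i)$ is $e_s^{\otimes m}$. Let $\ell_0,\dots,\ell_m$ be the Lagrange polynomials for the nodes $0,1/m,\dots,1$. The absolute values of all their coefficients sum to at most

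$$
\sum_{j=0}^m\frac{2^mm^m}{j!\,(m-j)!}\le(4e)^m .
$$

Write the interpolation formula in $\xi/\eta_s$ on the product grid. Delete the monomials of total degree greater than $m$, which cancel in the sum, and evaluate at $\xi=(1,i)$. We obtain

$$
e_s^{\otimes m}=\sum_{j,k=0}^mw_{jk}(s)\,f_{s,(j,k)\eta_s/m}^{\otimes m},\qquad\sum_{j,k}|w_{jk}(s)|\le(4e)^{2m}(4|1+s|)^m .
$$

Insert this in (6.10) and take real parts. The factor $|1+s|^m$ cancels. We get a real signed measure on allowed densities, of total variation at most $W^C$, whose mixture of $f^{\otimes m}$ is $e^{-T}K(T)$. Its total mass is $\bar K=\mathbb EK(\Gamma)$. Subtracting the mass $\bar K$ at $e_0$ gives a signed measure $\Lambda$ of total mass zero with

$$
\|\Lambda\|\le W^C,\qquad\int f^{\otimes m}\Lambda(df)=e^{-T}\big(K(T)-\bar K\big). \tag{6.11}
$$

*Step 3: the priors.* Let $\Pi_0$ put mass $1/2$ at $e_0$ and spread mass $1/2$ uniformly over $e_s$, $s\in[0,\rho]$. Write $\Lambda=\Lambda_+-\Lambda_-$ for the Jordan decomposition. For $\epsilon=W^{-C_1}$ with $C_1$ large, we have $\epsilon\|\Lambda\|\le1$, and

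$$
\Pi_\pm=(1-\epsilon\|\Lambda\|/2)\,\Pi_0+\epsilon\Lambda_\pm
$$

are probability measures dominating $\Pi_0/2$.

Split the sample into runs of length $m$ and draw their densities independently from $\Pi_\pm$. If $m$ does not divide $n$, let the last run have length between $m$ and $2m$ and density $e_0$. With probability tending to one, at least $n/5$ observations have index one. The drawn law then belongs to $\mathcal P_n(m)$.

Under either prior, the marginal density of a run of length $m$ is at least $e^{-T}/4$. By (6.8) and (6.11), the $\chi^2$ divergence between the two marginals is at most $4\epsilon^2W^C/n=o(1/n)$. The two marginal laws of the whole sample are therefore at total variation distance $o(1)$.

*Step 4: separation of the quantiles.* Let $G_\pm$ be the survival function of one observation whose density is drawn from $\Pi_\pm$. Integrating (6.11) over $y_1>y$ and using lack of memory gives

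$$
G_+(y)-G_-(y)=\epsilon e^{-y}\big(\mathbb EK(y+\Gamma)-\bar K\big).
$$

Let $y=aN+O(1)$. Since $a>b$, the function $K$ is positive on $[y,\infty)$. The event $\Gamma\le2m$ has probability at least $1/2$. On it, $K(y+\Gamma)\ge cN^{-2}n^{-\kappa(a)}$ by Lemmas 6.1 and 6.3. Also $|\bar K|\le n^{-1/2+o(1)}$ by (6.8), and $\kappa(a)<1/2$. Therefore

$$
G_+(y)-G_-(y)\ge c\,\epsilon N^{-2}n^{-\kappa(a)}e^{-y}.
$$

The densities $-G_\pm'$ lie between $e^{-y}/4$ and $Ce^{-y}$. The solution of $G_-(y^*)=p$ thus satisfies $y^*=aN+O(1)$. For $d=c_1\epsilon N^{-2}n^{-\kappa(a)}$ with $c_1$ small,

$$
G_-(y^*+d)\le p(1-cd),\qquad G_+(y^*+4d)\ge p(1+cd).
$$

All survival functions in the construction are at most $2e^{-y}$. Under $\Pi_\pm$, the random quantity $e^yG(y)$ consequently has mean $e^yG_\pm(y)+O(m/n)$ and variance $O(m/n)$. As $d/\sqrt{m/n}\to\infty$, Chebyshev's inequality shows that, with probability tending to one,

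$$
\log q_p\le y^*+d\ \text{ under }\Pi_-,\qquad\log q_p\ge y^*+4d\ \text{ under }\Pi_+ .
$$

Given an estimator, decide between the priors by comparing $\log\tilde q$ with $y^*+5d/2$. By Step 3, the two error probabilities of this test sum to at least $1-o(1)$. Under one of the priors, therefore, $|\log(\tilde q/q_p)|>d$ with probability at least $1/2-o(1)$. Since $d\ge W^{-C}n^{-\kappa(a)}$, the theorem follows. □

**6.4. Proof of Corollary 3.4.** Use the priors above with $m=1$, and arrange the $n$ drawn laws by increasing index. This changes neither $q_p$ nor the distribution of a symmetric estimator.

Under $\Pi_\pm$, the law of the index is carried by $[1,1+\rho]$ and dominates $1/(4\rho)$ times Lebesgue measure there. Its quantile function is thus $4\rho$-Lipschitz. Hence

$$
|\gamma_i-\gamma_j|\le|\alpha_i-\alpha_j|\le4\rho\,|U_{(i)}-U_{(j)}|
$$

for uniform order statistics $U_{(i)}$.

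With probability tending to one, all uniform spacings are at most $2N/n$ and $\max_i|U_{(i)}-i/n|\le n^{-1/3}/2$. Writing $x=|i-j|/n$, we then have $|U_{(i)}-U_{(j)}|\le\min(2Nx,\ x+n^{-1/3})\le2x^\beta$. The rearranged priors therefore concentrate on the stated subclass, and Step 4 applies. □

**6.5. Proof of Theorem 3.5.**

*Step 1: the strata.* For each $i$, at least one of the two windows defining $Z_i^\pm$ lies entirely in the interval of C2 containing $i$. Let $Z$ be the count in such a window. Since $u\to\infty$, (2.1) gives $e^{-\alpha_ju}/(2A)\le S_j(e^u)\le2Ae^{-\alpha_ju}$. In particular

$$
\frac{\mathbb EZ}N\ge c\,\frac mN\,e^{-\alpha_{\max}u}\to\infty .
$$

By the Chernoff bound, $Z\in[\mathbb EZ/2,\,2\mathbb EZ]$ outside an event of probability $2e^{-\mathbb EZ/8}\le n^{-2}$. In that case

$$
\Big|\alpha_i-\frac{\log m'-\lfloor\log(1+Z)\rfloor}u\Big|\le\omega_n+\frac Cu .
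$$

Each stratum has two labels. So, with probability at least $1-1/n$, the indices $\alpha_i$ in every stratum are covered by two intervals of length $\omega'=2\omega_n+C/u\to0$. We work on this event and on that of Lemma 6.4, with the notation of Section 6.2.

*Step 2: extrapolation within a stratum.* Put $y_0=z_0N/\alpha_*$ and $J=4\lceil\tau N\rceil$, where $\tau>0$ is a small constant. Let $|y-y_p|\le1$ and $T=y-y_0$. By (6.6), $\alpha_*y=aN+o(N)$, so $cN\le T\le CN$. For small $\tau$ we have $J\le T$ and $y_0+J\le N/\alpha_*$.

Fix $k$. Let $\pi$ and $\hat\pi$ be the images of $e^{-(s-\alpha_-)y_0}\mu_k^0(ds)$ and $e^{-(s-\alpha_-)y_0}\hat\mu_k(ds)$ under the map $s\mapsto w=e^{-(s-\alpha_-)}\in(0,1]$. By (6.2), for $0\le j\le J$,

$$
\Big|\int w^j\,d(\hat\pi-\pi)\Big|=|\Delta_k(y_0+j)|\le\varepsilon_1:=CD\,e^{\alpha_{\max}J/2}\,n^{-\rho z_0}.
$$

By Step 1, there are $w_1,w_2\in(0,1]$ such that every point of the support of $\pi$ is within $\omega'$ of one of them. The polynomial

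$$
Q_J(w)=(w-w_1)^{J/2}(w-w_2)^{J/2}
$$

is nonnegative, and $\int Q_J\,d\pi\le A(\omega')^{J/2}$.

Let $Q_j$ be the product of the first $j$ linear factors of $Q_J$. The absolute values of its coefficients sum to at most $2^j$, so $|\int Q_j\,d(\hat\pi-\pi)|\le2^j\varepsilon_1$ for $j\le J$. Newton's interpolation formula reads

$$
w^T=\sum_{j<J}d_jQ_j(w)+d_J(w)Q_J(w),\qquad0<w\le1 .
$$

A divided difference of order $j\le J$ of $w^T$ on $[0,1]$ is at most $T^j/j!\le(eT/J)^J$ in modulus. Since $\pi$, $\hat\pi$ and $Q_J$ are nonnegative,

$$
\begin{aligned}
|\Delta_k(y)|=\Big|\int w^Td(\hat\pi-\pi)\Big|
&\le\Big(\frac{eT}J\Big)^J\Big(2^J\varepsilon_1+\int Q_J\,d\pi+\int Q_J\,d\hat\pi\Big)\\
&\le\Big(\frac{eT}J\Big)^J\Big(2^{J+1}\varepsilon_1+2A(\omega')^{J/2}\Big).
\end{aligned}
$$

*Step 3: conclusion.* We have $(2eT/J)^Je^{\alpha_{\max}J/2}\le n^{C\tau\log(C/\tau)}$. Fix $\tau$ so that this is at most $n^{\eta/4}$. Since $\omega'\to0$, we have $(\omega')^{J/2}\le1/n$ for large $n$. Summing over the strata gives $|\Delta(y)|\le n^{-\rho z_0+\eta/3}$.

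Now $D^2e^{\delta y}=n^{o(1)}$ and $e^{-\rho\alpha_*y}=n^{-\rho a+o(1)}$, with $a>z_0$. Both ratios in (6.4) are therefore at most $n^{-\rho z_0+\eta/2}$ on $[y_p-1,y_p+1]$. Inequality (6.7) completes the proof. □

**6.6. Proof of Theorem 3.1.** The case $m=o(N)$ follows from Theorems 3.2 and 3.3. So does the claim for bounded $m$, since then $W=N^{O(1)}$. For $m/N\to\infty$, the upper bound is Theorem 3.5.

The remaining lower bound is the two point argument of Hall and Welsh (1984), which we recall. Let $y_0=z_0N$ and $\epsilon=n^{-\rho z_0}/N^2$. Compare i.i.d. samples $Y_i$ with survival functions $e^{-y}$ and $e^{-y-\epsilon(y-y_0)_+}$.

The second function equals $e^{\epsilon y_0}e^{-(1+\epsilon)y}$ for $y\ge y_0$, and differs from it by at most $2\epsilon y_0e^{-y}$ for $y<y_0$. Both laws therefore belong to $\mathcal P_n(m)$. The Kullback–Leibler divergence between the samples is at most $ne^{-y_0}\epsilon^2=N^{-4}\to0$. The two values of $\log q_p$ differ by $\epsilon(a-z_0)N/(1+\epsilon)$. Hence $R_n(m,n^{-a})\ge c\,n^{-\rho z_0}/N$. □

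**6.7. Proof of Theorem 4.1.** (i) Lemma 6.1 gives $n^{-\kappa(a)}\le\exp(-cN^2/\log(1/p))$. The right hand side of (3.3) thus tends to zero.

Next take $y=c_1N^2/\log N$, with $c_1$ so small that $\varepsilon(y)\le1$. By (6.5), $\hat L(y)/L(y)\in[1/2,2]$. With $\alpha_+=\max(\hat\alpha,\alpha_*)$, (2.2) gives

$$
D^{-2}e^{-(\alpha_-+\delta)y}\le2De^{-\alpha_+y}.
$$

Therefore $|\hat\alpha-\alpha_*|\le\delta+\log(2D^3)/y\le C(\log N/N)^2$.

(ii) Let $s^*=\min(e^{-2},\alpha_{\max}-1)$, $J=2\lceil N\rceil$ and $s_j=s^*\sin^2(\pi j/(2J))$ for $0\le j\le J$. Note that $s_j\ge s^*j^2/J^2$. Give weight $1/J$ to $s_0$ and $s_J$, and weight $2/J$ to the other nodes. The even nodes then define a probability measure $\pi_0$, and the odd nodes a probability measure $\pi_1$. By discrete orthogonality of the cosines, $\pi_0$ and $\pi_1$ agree on polynomials of degree less than $J$.

Draw the $\alpha_i-1$ independently from $\pi_0$ or from $\pi_1$, and let $X_i$ be Pareto with index $\alpha_i$. Taylor's formula for $e^{-sy}$, with remainder at most $(sy)^{J-1}/(J-1)!$, gives

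$$
\int_0^\infty\Big|\int e_s(y)\,(\pi_0-\pi_1)(ds)\Big|\,dy\le2(1+s^*)(s^*)^{J-1}=o(1/n).
$$

The two marginal laws of the sample are thus at total variation distance $o(1)$.

With probability tending to one, the frequency of every node is within a factor two of its probability. Then C1 holds, and the values of $\alpha_*$ under the two priors differ by $s_1\ge s^*/J^2$.

On the same event, $G(y)\ge e^{-y}/(2J)$ under $\pi_0$. Under $\pi_1$, for $y\ge C_2N^2$ with $C_2$ large,

$$
G(y)\le\frac4Je^{-y}\sum_{j\ge1}e^{-ys^*j^2/J^2}\le\frac{e^{-y}}{8J}.
$$

If $\log(1/p)\ge2C_2N^2$, it follows that $q_p\ge1/(2Jp)$ under $\pi_0$ and $q_p\le1/(8Jp)$ under $\pi_1$. An estimator of $q_p$ or of $\alpha_*$ with the accuracy stated in (ii) would distinguish the two priors with vanishing error, which is impossible. □
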